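# Cycle cover with short simple cycles: the threshold is ln ln n

Claude

*Autonomous unpublished manuscript*

**Abstract**

The bounded cycle cover problem asks for a cheapest cover of the edges of an undirected graph by simple cycles with at most $k$ edges each. Immorlica, Mahdian and Mirrokni [14] gave an $O(\ln k)$-approximation for graphs with unit edge lengths. When $k$ is part of the input, this factor can be logarithmic in the number $n$ of vertices. We show that the true threshold is exponentially smaller. We give a randomized polynomial-time algorithm with factor $\ln\ln n+3\ln\ln\ln n+O(1)$ for every $k$ and all nonnegative edge lengths, with no violation of the size bound. Conversely, unless NP $\subseteq$ BPP, the factor $\ln\ln n-c\sqrt{\ln\ln n}$ cannot be achieved for some constant $c$, even with unit lengths. The worst-case integrality gap of the set cover relaxation is $\ln\ln n\pm O(\ln\ln\ln n)$. The algorithm rests on a structural fact: the union of any family of short cycles splits into groups of edges that the family does not separate, and giving each group a short cycle of its own costs only $O(\log n)$ times as much as the family.

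## 1 Introduction

A communication network can survive the failure of a link if the link lies on a cycle, since traffic can be sent the other way around. In an optical network the detour must also have few links. This led Hochbaum and Olinick [13] to the *bounded cycle cover problem*: given an undirected graph with edge lengths and an integer $k$, cover the edges by simple cycles of size (number of edges) at most $k$, at minimum total length.

Without the size bound, every bridgeless graph has a cover whose length is at most $5/3$ times that of the graph [1, 2]. With the bound, the known guarantees come from viewing cycles as sets in a set cover problem. In this way Immorlica, Mahdian and Mirrokni [14] obtained the factor $O(\ln k)$ for unit lengths, and we know of no asymptotic improvement since. General set cover has threshold $\ln n$ [8, 10], and a graph has exponentially many cycles to choose from. One might therefore expect a logarithmic factor to be unavoidable when $k$ is large.

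In this paper, we show that the threshold is $\ln\ln n$, including the leading constant. Our randomized algorithm has factor $\ln\ln n+3\ln\ln\ln n+O(1)$ on undirected graphs (Theorem 4.1). It allows arbitrary nonnegative lengths, takes $k$ as part of the input, and also applies when only a prescribed subset of the edges has to be covered. In the other direction, if NP $\not\subseteq$ BPP, then no polynomial-time algorithm achieves $\ln\ln n-c\sqrt{\ln\ln n}$, for a suitable constant $c$. This holds even if all edges have unit length and must be covered (Theorem 6.1). Under the same assumption, the threshold for large constant $k$ is $(1-o(1))\ln k$. Thus the set cover bound is asymptotically right for small cycles, but the difficulty of the problem stops growing at about $k=\log n$.

The reason is that cycles in a graph cannot overlap as freely as sets can. Call a set of edges an *atom* of a family of cycles if each member contains all of it or none of it. In a random subfamily, the edges of an atom are covered or missed together. If there are many atoms, then the cycles cross often, and their crossings create new cycles that are small and cheap. We prove that the edges can be partitioned into atoms so that covering every atom separately costs only $O(\log n)$ times the length of the family. Hence we can afford to miss each atom with probability about $1/\log n$, and a sampling rate of about $\ln\ln n$ achieves this.

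**Related Works.** The problem is NP-hard even without a size bound [21]. Parter and Yogev [19] construct covers in which every edge is used polylogarithmically often, with cycles whose size may exceed $k$ by a polylogarithmic factor. For set cover with sets of size $k$, the greedy factor $H_k$ [6] is optimal up to $O(\ln\ln k)$ unless P = NP [22].

Several of our tools are borrowed. Rounding by repeated sampling and repair comes from the work of Varadarajan [23] and Chan et al. [5] on geometric set cover, and our initial cover is found by Young's greedy method [24]. Our random partitions combine the random radii of [3], the telescoping analysis of [9], and exponential clocks as in [15]. Haeupler, Hershkowitz and Zuzic [12] use mixtures of size and length for hop-constrained network design. The closest relative of our bound on atoms is Rizzi's theorem [20] that a graph has a cycle basis of length $O(\log n)$ times its own; there the cycles have no size bound. Our reduction uses Feige's partition systems [10], in the form developed by Moshkovitz [16]. It obtains large girth by copying and sampling, as do Guruswami and Lee [11] and Cohen-Addad, Karthik and Lee [7].

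**Structure of the Paper.** Section 2 defines the problem and its relaxation. Section 3 describes the algorithm, and Section 4 analyzes it. Section 5 treats two variants. Section 6 contains the hardness result and the integrality gap.

## 2 Problem statement

Let $G=(V,E)$ be a simple undirected graph on $n$ vertices with nonnegative integer lengths $\ell_e$. We are given a nonempty set $L\subseteq E$ of *lanes* and an integer $k\ge3$. A solution is a collection of simple cycles of size at most $k$ that covers $L$, and its cost is the sum of their lengths. The problem of [13] is the case $L=E$. An instance is *uniform* if $L=E$ and all lengths are 1. Feasibility can be tested by breadth-first search, and our algorithms assume it. We may also assume that $k\le n$ and that $n$ is large.

A set of edges is *even* if it has even degree at every vertex. We write $+$ for the symmetric difference of edge sets. A *ring* is a nonempty even set with at most $k$ edges. A ring is a disjoint union of simple cycles, so allowing rings in a solution does not change the problem. Let $\mathrm{LP}$ be the value of the following relaxation, in which $C$ ranges over all rings.

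$$
\begin{aligned}
\text{minimize}\quad&\sum_C \ell(C)\,x_C\\
\text{subject to}\quad&\forall e\in L:\ \sum_{C\ni e}x_C\ge1,\qquad x\ge0 .
\end{aligned}\tag{2.1}
$$

We may assume that all lengths are positive. Indeed, if every lane is in a ring of length zero, breadth-first search solves the instance. Otherwise $\mathrm{LP}\ge1$, and we replace $\ell_e$ by $n^4\ell_e+1$. Some optimal solution of (2.1) has $\sum_C x_C\le n^2$, so the new value is at most $n^4(1+1/n)\mathrm{LP}$. The factor $1+1/n$ is absorbed in our bounds.

A *$T$-cover* is a multiset $\mathcal C$ of rings that contains every lane at least $T$ times. Its length $\ell(\mathcal C)$ counts multiplicities.

## 3 The algorithm

The algorithm first builds a $T$-cover of length close to $T\cdot\mathrm{LP}$ for a polylogarithmic $T$. It then reduces $T$ to 1 in two steps. Set

$$\epsilon=1/\lceil\ln\ln n\rceil,\qquad T_1=\lceil\epsilon^{-2}\ln n\rceil,\qquad T_2=8\epsilon^{-3}.$$

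### 3.1 The initial cover

As in [14], we need to find a cost-effective ring. A search for negative closed walks could traverse an undirected edge twice, so we use matchings instead. Given a graph with nonnegative integer weights in unary and a target weight, a perfect matching of exactly that weight can be found in randomized polynomial time, if one exists [4, 18].

**LEMMA 3.1.** *Given rational $y_e\ge0$, one can find a ring $C$ whose ratio $y(C)/\ell(C)$ is at least $1-\epsilon$ times the maximum. The algorithm runs in time polynomial in the input size and $1/\epsilon$, and fails with exponentially small probability.*

*Proof.* Let $C^*$ be a best ring. We may assume $y(C^*)>0$. Guess the largest values $\hat y$ of $y_e$ and $\hat\ell$ of $\ell_e$ on $C^*$, and discard the edges that exceed either. Round $y_e$ down to a multiple of $\epsilon\hat y/(2k)$, and round $\ell_e$ up to a multiple of $\epsilon\hat\ell/(2k)$. Any even set with the same size and the same two rounded totals as $C^*$ is good enough. By writing these three quantities as digits in a sufficiently large base, we encode them in one polynomially bounded integer weight $\omega_e$.

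For each edge $e=uv$, create nodes $e_u,e_v$ and join them with weight 0. For distinct edges $e,f$ at a vertex $u$, join $e_u$ to $f_u$ with weight $\omega_e+\omega_f$. In a perfect matching, the edges $e$ for which $e_ue_v$ is not used form an even set $C$, and the matching has weight $2\omega(C)$. Every even set arises in this way. We try all target weights and return the best ring found. $\square$

**ALGORITHM 3.1.**

- Start with $\mathcal C=\emptyset$. While $\mathcal C$ is not a $T_1$-cover:
  - For a lane $e$ covered $c<T_1$ times, set $y_e=(1-\epsilon)^c$. For all other edges set $y_e=0$.
  - Add to $\mathcal C$ the ring given by Lemma 3.1.

### 3.2 Thinning a cover

An *atom* of a multiset $\mathcal C$ of rings is a nonempty set of edges that is contained in or disjoint from each member of $\mathcal C$. Atoms need not be maximal. Let $H$ be the union of the rings in $\mathcal C$. For $f\in H$, let $p_f$ be the largest length of a member of $\mathcal C$ containing $f$. Since rings have at most $k$ edges,

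$$\beta(\mathcal C):=\sum_{f\in H}\Big(\ell_f+\frac{p_f}{k}\Big)\le2\ell(\mathcal C).\tag{3.1}$$

The following lemma is the main structural result. It is proved in Sections 4.1–4.3.

**LEMMA 3.2.** *In randomized polynomial time, one can partition $H$ into atoms of $\mathcal C$ and find a ring $R_a\supseteq a$ for each atom $a$, such that*

$$\mathbb E\sum_a\ell(R_a)=O(\log n)\cdot\beta(\mathcal C).$$

*No $R_a$ is longer than the longest member of $\mathcal C$.*

The next procedure turns a $T$-cover into a $T'$-cover. Its parameter $t\le T$ is the sampling rate.

**ALGORITHM 3.2.** Thin$(\mathcal C,T,T',t)$.

- Compute the atoms and rings of Lemma 3.2.
- Keep each member of $\mathcal C$ independently with probability $t/T$.
- For each atom $a$ that contains a lane and lies in fewer than $T'$ kept members, add $T'$ copies of $R_a$.

The complete algorithm is as follows.

**ALGORITHM 3.3.**

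- Compute $\mathcal C_1$ by Algorithm 3.1.
- Let $\mathcal C_2=\text{Thin}(\mathcal C_1,T_1,T_2,\,T_2/(1-\epsilon))$.
- Let $\mathcal C_3=\text{Thin}(\mathcal C_2,T_2,1,\,\ln(T_2\ln n))$, and split its rings into simple cycles.

## 4 Analysis

For $j\ge0$, let $\theta_j=2^j$, and define the *mixed length* of an edge at scale $j$ by

$$\mu_j(e)=\frac1k+\frac{\ell_e}{\theta_j}.$$

A nonempty even set of mixed length at most 1 is a ring of length at most $\theta_j$. At each scale we partition the vertices into clusters of small mixed radius. An edge that lies on a cycle inside a cluster can be covered at that scale, and the number of atoms this requires is controlled by the number of edges cut at the previous scale.

Bounding the scales separately would lose a second logarithm in Lemma 3.2, which could double the approximation factor. We avoid this by measuring distances in all of $G$ at every scale, so that the cutting probabilities telescope. The price is that the paths used to close a ring may run through the edges that it should cover. Section 4.2 deals with this.

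### 4.1 Partitions at all scales

Suppose that each vertex $u$ is assigned a center $c_j(u)\in V$. An edge $f$ is *cut at scale $j$* if its endpoints have different centers or if $\mu_j(f)>1/4$. In particular, every edge is cut at scale 0.

**LEMMA 4.1.** *There is a random choice of centers, computable in polynomial time per scale, such that $c_j(u)$ is always within $\mu_j$-distance $1/4$ of $u$ in $G$, and for every edge $f$ and every $p>0$,*

$$\sum_{j:\ \theta_j<p}\theta_j\Pr[f\text{ is cut at scale }j]=O(\log n)\Big(\ell_f+\frac pk\Big).$$

*Proof.* For $r\ge0$, let $h_r(u,v)$ be the least size of a $u$–$v$ path of length at most $r$, or $\infty$ if there is none. It can be computed by the Bellman–Ford algorithm. Put $\alpha=48\ln n$ and

$$w_r(u,v)=\exp(-\alpha h_r(u,v)/k).$$

Draw independent exponential variables $X_v$ of mean 1. At scale $j$, draw $r$ uniformly from $[\theta_j/16,\theta_j/8]$. Let $c_j(u)$ be the vertex $v$ minimizing $X_v/w_r(u,v)$, where division by zero gives $\infty$.

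We condition on the event that all $X_v$ lie in $[n^{-3},n^3]$. Since $w_r(u,u)=1$, the center $v$ of $u$ then satisfies $w_r(u,v)\ge n^{-6}$. So it is joined to $u$ by a path of size at most $k/8$ and length at most $\theta_j/8$, which proves the distance bound. The event has probability at least $1/2$, so it suffices to bound the sum without conditioning.

Let $f=uu'$. The scales with $\theta_j<32\ell_f$ contribute at most $64\ell_f$. Consider any other scale, fix $r$, and put

$$w^-_v=e^{-\alpha/k}\,w_{r-\ell_f}(u,v),\qquad w^+_v=e^{\alpha/k}\,w_{r+\ell_f}(u,v).$$

Extending paths by $f$ shows that both $w_r(u,v)$ and $w_r(u',v)$ lie in $[w^-_v,w^+_v]$. Hence $u$ and $u'$ both choose $v$ whenever $X_v/w^-_v<X_{v'}/w^+_{v'}$ for all $v'\ne v$. This has probability at least $w^-_v/\sum_{v'}w^+_{v'}$.

Define $\varphi(r)=\ln\sum_vw_r(u,v)$. This function is nondecreasing, takes values in $[0,\ln n]$, and does not depend on $j$. We obtain

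$$\Pr[f\text{ is cut}\mid r]\le\frac{2\alpha}k+\varphi(r+\ell_f)-\varphi(r-\ell_f),$$

using $1-x\le-\ln x$ with $x=\sum_v w^-_v/\sum_v w^+_v$. If $\mu_j(f)>1/4$ at such a scale, then $k\le4$ and this bound holds trivially. Averaging over $r$ gives

$$\theta_j\Pr[f\text{ is cut}]\le\frac{2\alpha\theta_j}k+32\ell_f\big(\varphi(\theta_j/4)-\varphi(\theta_j/32)\big).$$

The first terms sum to at most $4\alpha p/k$. The second terms telescope to at most $96\ell_f\ln n$. $\square$

### 4.2 Closing paths into rings

**LEMMA 4.2.** *Let $\mathcal P$ be a family of $M$ edge-disjoint paths, each of $\mu_j$-length at most $1/2$. Suppose that each lies on a cycle that is a union of members of $\mathcal P$, and that all endpoints are within $\mu_j$-distance $1/4$ of one vertex $v$ of $G$. Then, in polynomial time, the edge sets of the paths can be partitioned into at most $9M$ parts in total, each contained in a ring of length at most $\theta_j$.*

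*Proof.* Call the endpoints *terminals*. Take a shortest-path tree rooted at $v$, and keep only the paths $P_u$ from $v$ to the terminals $u$. For $a\in\mathcal P$ with ends $u,u'$, the set $F_a=a+P_u+P_{u'}$ is even and has mixed length at most 1. The sets $a\cap F_a$ give our first $M$ parts. It remains to handle $a\cap P_u$ for the at most $2M$ pairs $(a,u)$ in which $u$ is an end of $a$ and this intersection is nonempty.

For such a pair, let $I$ be the shortest subpath of $P_u$ containing $a\cap P_u$. Both ends of $I$ lie on $a$. Adding the subpath of $a$ between them to $I$ gives an even set $D\supseteq I\setminus a$ of mixed length at most $3/4$.

Order the pairs by increasing depth of the top vertex of $I$, and write $a_i,I_i,D_i$ for the objects of the $i$th pair. If an earlier path $I_h$ contains an edge of $I_i$, it contains all edges of $I_i$ above that edge. Thus $I_i$ consists of an upper portion contained in a single earlier $I_h$, and a lower portion $J_i$ sharing no edge with any earlier path. Either portion may be empty.

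If $a_h=a_i$, the edges of $a_i$ in the upper portion were handled with pair $h$. Otherwise they all lie in $D_h$, and we make them one part. This gives at most $2M$ parts.

Split each $J_i$ at terminals and at tree vertices with two or more children. There are at most $4M$ such vertices. Each is interior to at most one $J_i$, because the $J_i$ are edge-disjoint and such a path contains the edge to the vertex's parent. We therefore get at most $6M$ segments.

Let $J$ be a segment of $J_i$ that contains an edge of $a_i$. All edges of $J\cap a_i$ lie in the same paths $P_u$ and in the same member of $\mathcal P$. So every $F_b$ contains all of them or none. Let $Y$ be a cycle through $a_i$ that is a union of members of $\mathcal P$. The tree paths cancel in pairs in $\sum_{b\subseteq Y}F_b$, so this sum equals $Y$. Hence some $F_b$ contains $J\cap a_i$, and we make this set a part. Finally, we remove overlaps between parts arbitrarily. $\square$

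### 4.3 Constructing the atoms

*Proof of Lemma 3.2.* Choose centers by Lemma 4.1. Let $H_j=\{f\in H:p_f>\theta_j\}$, and let $Z_j$ consist of the edges of $H_j$ that are cut at scale $j$. Let $B_j$ be the set of edges $f\in H$ such that

1. every member of $\mathcal C$ containing $f$ is longer than $\theta_j$, and
2. $f$ lies on no cycle of $H_j\setminus Z_j$.

Then $B_0=H$, and $B_j$ is empty once $\theta_j\ge\max_fp_f$. The *level* of $f$ is the least $j$ with $f\notin B_j$. Fix $j\ge1$, let $A\subseteq B_{j-1}\setminus B_j$ be the set of edges of level $j$, and put $z=|Z_{j-1}|$. We will partition $A$ into atoms whose rings have length at most $\theta_j$.

Take a maximal forest of $H_j\setminus(Z_j\cup Z_{j-1})$, and extend it to a maximal forest $F$ of $H_{j-1}\setminus Z_{j-1}$. Let $K=F\cup Z_{j-1}$. For an even set $Y\subseteq H_{j-1}$, obtain $Y'$ by adding to $Y$ the fundamental cycle, with respect to $F$, of each edge of $Y\setminus K$. These cycles lie in $H_{j-1}\setminus Z_{j-1}$, so they avoid $B_{j-1}$. Therefore

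$$Y'\text{ is an even subset of }K,\qquad Y'\cap B_{j-1}=Y\cap B_{j-1}.\tag{4.1}$$

The choice of $F$ also ensures that

$$Y\subseteq H_j\setminus Z_j\quad\Longrightarrow\quad Y'\subseteq H_j\setminus Z_j.\tag{4.2}$$

Let $K^\circ$ be the union of the cycles of $K$. Its cycle space has dimension at most $z$. A component of dimension $r$ is either a cycle or a subdivision of a multigraph of minimum degree three, which has at most $3(r-1)$ edges. Splitting cycles and loops in two, we partition $K^\circ$ into at most $6z$ paths whose interior vertices have degree two in $K^\circ$. Call these paths *threads*. Every even subset of $K$ is a union of threads.

A member of $\mathcal C$ that meets $B_{j-1}$ is longer than $\theta_{j-1}$, and so lies in $H_{j-1}$. Applying (4.1) to these members shows that $A\subseteq K^\circ$, and that every nonempty intersection of $A$ with a thread is an atom. If such an atom lies in a member of $\mathcal C$ of length at most $\theta_j$, we use that member as its ring. This accounts for at most $6z$ atoms.

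Each remaining edge of $A$ satisfies condition 1 at scale $j$, so it lies on a cycle of $H_j\setminus Z_j$. By (4.1) and (4.2), it belongs to the union $Q$ of the cycles of $K\cap(H_j\setminus Z_j)$. This set $Q$ is a union of threads, and each of its edges has mixed length at most $1/4$. Chop each thread of $Q$ into paths of mixed length at most $1/2$, all but the last having mixed length more than $1/4$. This produces at most $6z+4\mu_j(H_j\setminus Z_j)$ paths.

All vertices in a component of $Q$ have the same center, so Lemma 4.2 applies to each component. Intersect its parts with the remaining edges of $A$. The nonempty intersections are atoms, since each lies in one thread. Their rings have length at most $\theta_j$, which by condition 1 is less than the length of a member of $\mathcal C$.

Summing over the levels, we get

$$\sum_a\ell(R_a)=O\Big(\sum_j\theta_j|Z_j|+\sum_j\theta_j\,\mu_j(H_j\setminus Z_j)\Big).$$

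By Lemma 4.1 with $p=p_f$, the first sum has expectation $O(\log n)\beta(\mathcal C)$. In the second sum, an edge $f$ contributes $\theta_j/k+\ell_f$, and only at scales with $\ell_f\le\theta_j<p_f$. At all but $1+\log_2k$ of these scales we have $\ell_f\le\theta_j/k$. So its total contribution is at most $4p_f/k+(1+\log_2k)\ell_f$. Since $k\le n$, the bound follows. The number of scales is polynomial in the input size. $\square$

### 4.4 The approximation factor

**LEMMA 4.3.** *If all calls to Lemma 3.1 succeed, then Algorithm 3.1 stops within $|L|T_1$ iterations, and $\ell(\mathcal C_1)\le(1+O(\epsilon))\,T_1\,\mathrm{LP}$.*

*Proof.* Let $\Phi=\sum_ey_e$. Averaging over an optimal solution of (2.1) shows that some ring has ratio at least $\Phi/\mathrm{LP}$. The chosen ring $C$ therefore satisfies

$$y(C)\ge(1-\epsilon)\,\Phi\,\ell(C)/\mathrm{LP}.$$

In particular, it contains a lane covered fewer than $T_1$ times, and $\ell(C)\le\mathrm{LP}/(1-\epsilon)$. Adding it lowers $\Phi$ by at least $\epsilon y(C)$, and so multiplies $\Phi$ by at most $\exp(-\epsilon(1-\epsilon)\ell(C)/\mathrm{LP})$. Initially $\Phi\le n^2$, and before the last iteration $\Phi\ge(1-\epsilon)^{T_1}$. Hence

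$$\frac{\ell(\mathcal C_1)}{\mathrm{LP}}\le\frac{2\ln n-T_1\ln(1-\epsilon)}{\epsilon(1-\epsilon)}+\frac1{1-\epsilon}=(1+O(\epsilon))T_1.\qquad\square$$

**THEOREM 4.1.** *There is a randomized polynomial-time algorithm that, given any feasible instance of the problem of Section 2, finds with high probability a solution of cost at most*

$$\big(\ln\ln n+3\ln\ln\ln n+O(1)\big)\cdot\mathrm{LP}.$$

*Proof.* In Algorithm 3.2, an atom that contains a lane lies in at least $T$ members of $\mathcal C$. Its ring is therefore added with probability at most $\rho=\Pr[\mathrm{Bin}(T,t/T)<T']$. By Lemma 3.2, the expected length of the output is at most

$$\frac tT\,\ell(\mathcal C)+O(\rho\,T'\log n)\,\beta(\mathcal C).\tag{4.3}$$

In the first call, the Chernoff bound gives $\rho\le\exp(-\epsilon^2T_2/2)\le(\ln n)^{-4}$. By (3.1) and Lemma 4.3,

$$\mathbb E\,\ell(\mathcal C_2)\le\big(1+O(\epsilon)+O(T_1/\ln^3n)\big)T_2\,\mathrm{LP}=(1+O(\epsilon))\,T_2\,\mathrm{LP}.$$

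In the second call, $\rho\le e^{-t}=1/(T_2\ln n)$. Thus

$$\mathbb E\,\ell(\mathcal C_3)\le(1+O(\epsilon))\big(\ln(T_2\ln n)+O(1)\big)\mathrm{LP},$$

which has the stated form. By Markov's inequality, a run costs at most $1+\epsilon$ times its expectation with probability at least $\epsilon/2$. We return the best of polynomially many runs. $\square$

## 5 Extensions

### 5.1 Uniform instances

In the setting of [14], one thinning step is enough.

**THEOREM 5.1.** *On uniform instances, the factor in Theorem 4.1 can be improved to $\ln\ln n+O(1)$.*

*Proof.* Here $p_f\le k$ and $\mathrm{LP}\ge|E|$, so $\beta(\mathcal C_1)\le2\,\mathrm{LP}$. Apply (4.3) to Thin$(\mathcal C_1,T_1,1,\ln\ln n)$, for which $\rho\le1/\ln n$. $\square$

### 5.2 Bounding length as well as size

**THEOREM 5.2.** *Suppose that lengths are positive integers and that cycles must also have length at most $B$. On feasible instances, the factor of Theorem 4.1 can be achieved by cycles of size at most $k$ and length at most $(1+\delta)B$, in randomized time polynomial in the input size and $1/\delta$. If $B$ is polynomially bounded, no violation is needed.*

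*Proof.* Restrict (2.1) to rings of length at most $B$. Run the algorithm of Lemma 3.1 with accuracy $\min(\epsilon,\delta)$, and discard candidates longer than $(1+\delta)B$. A candidate with the same rounded totals as the best ring of length at most $B$ survives, so Lemma 4.3 still holds. By the last assertion of Lemma 3.2, thinning does not increase the largest ring length. For the final claim, take $\delta=1/(2B)$. $\square$

## 6 Lower Bounds

To encode a set system by cycles, we must prevent its sets from creating unintended short cycles. We do this by giving the incidence graph large girth. The resulting instance has size roughly exponential in the set size, which limits us to sets of size about $\log n$. This is exactly what is needed to match Theorem 4.1.

A *projection game* consists of a bipartite multigraph with edge set $\mathcal E$, left and right alphabets $\Sigma$ and $\Sigma'$, and a map $\pi_e:\Sigma\to\Sigma'$ for each edge. A labeling of the vertices satisfies $e$ if $\pi_e$ maps its left label to its right label. The *value* is the largest fraction of edges that can be satisfied. We use two known results.

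- (Moshkovitz and Raz [17].) There is a constant $c_0$ such that, for $0<\delta\le1/2$ possibly depending on $m$, a 3SAT formula of size $m$ reduces in time $\mathrm{poly}(m,\exp(\delta^{-c_0}))$ to a projection game with alphabets of size at most $\exp(\delta^{-c_0})$. Its value is 1 if the formula is satisfiable, and at most $\delta$ otherwise.
- (Dinur and Steurer [8].) The $r$-fold parallel repetition of a projection game of value at most $\delta$ has value at most $(4\delta)^{r/4}$.

Taking $\delta=t^{-1/(2c_0)}$ and $r=\lceil72c_0\rceil$ gives the following.

**FACT 6.1.** *For every sufficiently large integer $t\le\ln m$, a 3SAT formula of size $m$ reduces in polynomial time to a projection game with $|\Sigma|\le e^{O(\sqrt t)}$. Its value is 1 if the formula is satisfiable, and at most $t^{-8}$ otherwise.*

### 6.1 A set system of large girth

Fix a large integer $t$, a projection game with $q=|\Sigma|\le e^t$, and an integer $k\ge qt^6e^t$. All $o(\cdot)$ terms below refer to $t\to\infty$. Put

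$$d=t+2,\qquad D=dq,\qquad s=\lceil t^4e^t\rceil,\qquad N=(sD)^{k+2},\qquad\nu=N|\mathcal E|.$$

Make $N\deg(a)$ copies of each left vertex $a$, so that there are $\nu$ copies in all. There is one set $(x,\sigma)$ for every copy $x$ and label $\sigma\in\Sigma$. Generate $s\nu$ elements independently, each as follows.

1. Choose a right vertex with probability proportional to its degree. Choose $d$ independent uniform edges $e_1,\dots,e_d$ at it, with left ends $a_1,\dots,a_d$.
2. For each of the $D$ *trials* $(i,\sigma)\in[d]\times\Sigma$, choose an independent uniform copy $x_{i,\sigma}$ of $a_i$. The trial *points to* the set $(x_{i,\sigma},\sigma)$.
3. Choose a uniform map $\chi:\Sigma'\to[d]$. Trial $(i,\sigma)$ is *active* if $\chi(\pi_{e_i}(\sigma))=i$. The element joins the sets to which its active trials point.

Each $x_{i,\sigma}$ is uniform among all $\nu$ copies. So the expected number of active trials of one element that point to a given set is $1/\nu$.

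The incidence multigraph of elements and sets has one edge for each active trial. Delete every element that lies on a cycle of length at most $2k$ in this multigraph, counting parallel edges as a cycle. Also delete every element that lies in a set of size more than $(1+1/t)s$. Then *pad* each set of size less than $(1-1/t)s$ to size $\lceil(1-1/t)s\rceil$, using new elements private to it. All sets now have size $(1\pm1/t)s$, and the incidence graph has girth more than $2k$.

**LEMMA 6.1.** *With probability $1-o(1)$, at most $\nu$ elements are deleted and at most $\nu/t$ sets are padded.*

*Proof.* Describe a cycle through $j\ge1$ distinct elements by listing them in order, each with distinct incoming and outgoing trials. There are at most $s\nu D^2$ choices for the first element and its trials. Expose all of its random choices except the copy in its incoming trial. Each further element needs an active trial pointing to a specified set, and then an outgoing trial. This multiplies the expected count by at most $s\nu\cdot(1/\nu)\cdot D=sD$. Finally, the unexposed copy closes the cycle with probability at most $1/N$. The expected number of elements on short cycles is thus at most

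$$\sum_{j=1}^k\frac{\nu D(sD)^j}N\le\frac{2\nu}{s^2D}.$$

By inclusion–exclusion, an element joins a given set with probability between $(1-d/N)/\nu$ and $1/\nu$. So the original size of the set is binomial, with mean in $[s-1,s]$. By the Chernoff bound, it lies outside $[(1-1/t)s,\,(1+1/t)s-1]$ with probability at most $\xi=2\exp(-s/(4t^2))$. Hence the expected number of undersized sets is at most $\nu q\xi$, and the expected number of elements in oversized sets is at most $\nu qs\xi$.

Since $\xi\le\exp(-e^t)$ and $q,s,D\le e^{O(t)}$, all three expectations are $o(\nu/(tD))$. With probability $1-o(1)$, at most $\nu/(2tD)$ elements are deleted and at most $\nu/(2t)$ sets are originally undersized. Each deletion affects at most $D$ sets. $\square$

**LEMMA 6.2.** *With probability $1-o(1)$, the following holds. If the game has value 1, the final set system has a cover by at most $(1+1/t)\nu$ sets. If the value is at most $t^{-8}$, it has no cover by at most $t\nu$ sets.*

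*Proof.* Given a labeling that satisfies every edge, take the $\nu$ sets $(x,\sigma)$ in which $\sigma$ is the label of the vertex that $x$ copies. Consider an element whose right vertex has label $\tau$, and let $i=\chi(\tau)$. The trial formed by $i$ and the label of $a_i$ is active, so the element is covered. Adding the padded sets completes the cover.

Now suppose that the value is at most $t^{-8}$. Fix a family $\mathcal F$ of at most $t\nu$ pairs $(x,\sigma)$, and generate one element. Let

$$\Lambda_i=\{\sigma:(x_{i,\sigma},\sigma)\in\mathcal F\}.$$

Since $\mathbb E|\Lambda_i|\le t=d-2$, Markov's inequality shows that $\sum_i|\Lambda_i|\le d(d-1)$ with probability at least $1/d$.

For $i\ne h$, let $\kappa$ be the probability that $\Lambda_i$ and $\Lambda_h$ both have size at most $d^2$ and that $\pi_{e_i}(\Lambda_i)$ meets $\pi_{e_h}(\Lambda_h)$. We bound $\kappa$ by labeling the game at random. Each left vertex $a$ draws a list, distributed as $\Lambda_i$ given $a_i=a$, and takes a uniform member of it. Each right vertex chooses a uniform incident edge, draws a fresh list for its left end, and takes the projection of a uniform member. Empty lists give arbitrary labels. This satisfies an expected fraction at least $\kappa/d^4$ of the edges, so $\kappa\le d^4t^{-8}$.

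For large $t$ we have $d^6t^{-8}\le1/(2d)$. So with probability at least $1/(2d)$, the projected lists are pairwise disjoint and have total size at most $d(d-1)$. The element is missed by $\mathcal F$ if, for every $i$, the map $\chi$ avoids the value $i$ on $\pi_{e_i}(\Lambda_i)$. Given such lists, this has probability at least $(1-1/d)^{d(d-1)}\ge e^{-d}$.

The expected number of generated elements missed by $\mathcal F$ is therefore at least $s\nu e^{-d}/(2d)=\Omega(t^3\nu)$. By the Chernoff bound, it misses more than $\nu$ of them, except with probability $\exp(-\Omega(t^3\nu))$. The number of families is at most $q^{t\nu}(1+1/q)^{q\nu}\le e^{(t^2+1)\nu}$. By a union bound and Lemma 6.1, every such family misses an element that is not deleted. $\square$

### 6.2 From sets to cycles

Let $W=tq$. Represent each element $u$ by a path with $W$ edges from $u^-$ to $u^+$. For each set $S$, order its elements cyclically. For consecutive elements $u,v$, add a *connector of $S$*, consisting of two paths of size two from $u^+$ to $v^-$ with new middle vertices. Thus a connector is a 4-cycle. Each set $S$ gives a simple cycle $C_S$ of size $|S|(W+2)\le k$ through the paths of all its elements.

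Consider the uniform instance on this graph with size bound $k$. It has $n\le|\mathcal E|e^{O(kt)}$ vertices, and is built in time polynomial in $e^{kt}$ and the size of the game. Put

$$U=(1+1/t)^2\,\nu s(W+2)+8\nu sq=(1+O(1/t))\,\nu sW.$$

**LEMMA 6.3.** *With probability $1-o(1)$, the following holds. If the game has value 1, there is a solution of cost at most $U$. If the value is at most $t^{-8}$, every solution costs at least $(t-O(1))U$.*

*Proof.* For the first claim, take the cycles $C_S$ of the cover in Lemma 6.2, together with all connectors. There are at most $2\nu sq$ connectors.

For the second claim, let $Y$ be a simple cycle of size at most $k$ that is not a connector. It uses at most one branch of each connector. Map the path of each element $u$ to $u$, and the middle vertices of the connectors of $S$ to $S$. This sends $Y$ to a closed walk of length at most $k$ in the incidence graph. By the girth condition, the image is a tree $\Theta$.

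The walk crosses each edge $uS$ of $\Theta$ at least twice. So $Y$ uses both the connector of $S$ at $u^-$ and the connector of $S$ at $u^+$. Following the cyclic order of $S$, we see that $\Theta$ contains all edges at $S$. Since $Y$ has degree two at $u^-$, each element $u$ has degree one or two in $\Theta$, and $Y$ traverses its path exactly when the degree is one. If $\Theta$ contains $r$ sets, then it has $r-1$ elements of degree two. Consequently

$$|Y|\ge W\Big(\sum_{S\in\Theta}|S|-2(r-1)\Big)\ge rW\big((1-1/t)s-2\big).$$

Every element whose path meets $Y$ belongs to a set in $\Theta$. So the sets in the trees of any solution form a set cover. By Lemma 6.2 there are more than $t\nu$ of them, and the cost is at least $t\nu W((1-1/t)s-2)=(t-O(1))U$. $\square$

**THEOREM 6.1.** *There is a constant $c$ such that, unless NP $\subseteq$ BPP, no randomized polynomial-time algorithm achieves either of the following on uniform instances:*

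1. *the factor $\ln\ln n-c\sqrt{\ln\ln n}$ for all large $n$, with $k$ part of the input;*
2. *the factor $\ln k-c\sqrt{\ln k}$ for a sufficiently large fixed $k$.*

*Proof.* Given a formula of size $m$, let $\lambda=\ln\ln m$ and $t=\lfloor\lambda-c_1\sqrt\lambda\rfloor$. Apply Fact 6.1, and take $k=\lceil qt^6e^t\rceil$. If the constant $c_1$ is large enough, then $kt\le e^{t+O(\sqrt t)}\le\ln m$. So the construction takes polynomial time, and $\ln\ln n\le\lambda+O(1)$.

For $c=c_1+1$ and large $m$, the factor in part 1 is smaller than the gap $t-O(1)$ of Lemma 6.3. We reject if the instance is infeasible, and otherwise compare the algorithm's cost with this factor times $U$. This decides satisfiability with bounded error.

For part 2, take $t=\lfloor\ln k-c_1\sqrt{\ln k}\rfloor$. Then $k\ge qt^6e^t$, the quantity $e^{kt}$ is a constant, and the same argument applies. $\square$

### 6.3 Integrality gap

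Theorem 4.1 bounds the integrality gap of (2.1) from above. Our construction matches this bound up to $O(\ln\ln\ln n)$, with no complexity assumption.

**THEOREM 6.2.** *There are arbitrarily large uniform instances on which (2.1) has integrality gap at least $\ln\ln n-O(\ln\ln\ln n)$.*

*Proof.* Let $q=t^8$. Take the game with one vertex on each side, both alphabets equal to $\mathbb Z_q$, and one edge for each of the $q$ cyclic shifts. Its value is $t^{-8}$. Take $k=\lceil qt^6e^t\rceil$, and fix an outcome for which Lemmas 6.1 and 6.3 hold. Every solution then costs at least $(t-O(1))U$.

The projections are bijections, so each generated element has $\sum_i|\chi^{-1}(i)|=q$ active trials. If it is not deleted, it lies in $q$ distinct sets. Give $C_S$ weight 1 if $S$ is padded and weight $1/q$ otherwise, and give each connector weight 1. This is a fractional solution of cost at most $U$.

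Finally, $n\le qe^{O(kt)}$ gives $\ln\ln n\le t+O(\ln t)$. Hence the gap $t-O(1)$ is at least $\ln\ln n-O(\ln\ln\ln n)$. $\square$
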